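# Unimodular Certificates for Point Containment in the Integer Hull of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point in the integer hull of a rational polytope is certified by a simplex, of any dimension, that contains it and whose vertices are feasible integer points. In the plane, a unimodular certificate always exists and can be found quickly. We settle the complexity of finding one in every higher fixed dimension. In dimension three, a certificate of minimum normalized volume can be computed in polynomial time. In every fixed dimension $d\ge4$, deciding whether a unimodular certificate exists is NP-complete, and the minimum volume is NP-hard to approximate within $2^{\delta\varphi}$, where $\varphi$ bounds the bit length of the data and $\delta>0$ is a constant. For fixed $d\ge 4$ it is also NP-complete to decide whether a lattice polytope contains any full-dimensional unimodular simplex.

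## 1 Introduction

We study how good a certificate for *point containment in an integer hull* can be made in polynomial time. The input is a point $x^*\in\mathbb Q^d$ and a bounded polyhedron $P\subseteq\mathbb R^d$ given by $m$ rational inequalities. The point and each inequality have encoding length at most $\varphi$. An integer point of $P$ is called *feasible*, and $P_I$ is the convex hull of the feasible points.

A *certificate* is a simplex of any dimension that contains $x^*$ and has feasible vertices. Its *volume* is the normalized one: the index of the group generated by its edge vectors in the group of all integer vectors parallel to it. A simplex of volume one is *unimodular*.

If $Dx^*$ is integral for a positive integer $D$, then the barycentric coordinates of $x^*$ in a certificate of volume $V$ are multiples of $1/(DV)$. A unimodular certificate therefore writes $Dx^*$ as a sum of $D$ feasible points, for all such $D$ at once.

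Althaus, Eisenbrand, Funke and Mehlhorn [1] compute a certificate in any fixed dimension, and a unimodular one in the plane. For $d\ge3$, a unimodular certificate need not exist. *Can one be found whenever it does exist?* The answer changes between dimensions three and four.

THEOREM 1.1. *For $d=3$, one can decide in polynomial time whether $x^*\in P_I$ and, if so, compute a certificate of minimum volume.*

THEOREM 1.2. *For every fixed $d\ge4$, deciding whether $x^*$ has a unimodular certificate is NP-complete. Moreover, for some $\delta>0$ it is NP-hard to distinguish the case that one exists from the case that all certificates have volume at least $2^{\delta\varphi}$. This holds even if $P$ is a lattice polytope with at most $d+6$ vertices, $x^*\in P$, and all certificates are full-dimensional.*

In fixed dimension every certificate has volume $2^{O(\varphi)}$, so this gap is best possible up to the value of $\delta$. The threshold stays in the same place if no point is prescribed.

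THEOREM 1.3. *For every fixed $d\ge4$, deciding whether $P$ contains a $d$-dimensional unimodular simplex is NP-complete, even for lattice polytopes with at most $d+4$ vertices. For $d\le3$ it can be decided in polynomial time.*

The last sentence follows easily from a theorem of Blanco and Santos [2]. We make no attempt to optimize the degree of the polynomial in Theorem 1.1.

## 2 Related work

McCormick, Smallwood and Spieksma [13] used unimodular triangles to schedule jobs of two lengths. The algorithm of [1] finds such a triangle with $O(m+\varphi)$ arithmetic operations. In higher dimensions it returns a simplex whose volume is not controlled. Goemans and Rothvoss [7] later solved the scheduling problem for any fixed number of job lengths by other means. Theorem 1.2 concerns general polytopes and makes no claim about the knapsack polytopes that arise in scheduling.

The union of the full-dimensional unimodular simplices in a lattice polytope has been studied by Bruns and Gubeladze [3] and, in dimension three, by Codenotti and Santos [4]. They give conditions under which it is the whole polytope. We know of no earlier polynomial algorithm or hardness result for deciding whether a given point is covered, in a fixed dimension $d\ge3$. Enumerating the feasible points takes time exponential in $\varphi$.

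We use three known polynomial algorithms:

- mixed-integer programming with a fixed number of integer variables [11];
- computing the vertices of an integer hull in fixed dimension [5, 9];
- the *planar routine* [1, 13]. Given a lattice polytope of dimension at most two and a rational point in it, this finds a unimodular simplex in the polytope that contains the point. If the polytope is a polygon, the simplex is a triangle.

The subdivision along geometric progressions in Section 3.1 goes back to Hayes and Larman [10]. Lemma 3.3(i) is the standard chimney construction, see [8]. Our reductions start from quadratic congruences [12] and use Cayley polytopes. Number-theoretic problems also underlie the fixed-dimensional hardness results for translated polytopes in [6, 14].

## 3 An algorithm for $d=3$

Write $x=x^*$ and $P=\{y\mid f_j(y)\ge0,\ j=1,\dots,m\}$ with affine functions $f_j$. We assume $x\notin\mathbb Z^3$, since the problem is trivial otherwise. Put $N=10^4$ and $\varepsilon=1/100$. The coefficients of a convex combination are called *weights*.

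The volume of a tetrahedron is affine in each vertex. We therefore cut $P$ into small convex pieces and try to move the vertices of an optimal certificate, one at a time, to vertices of their pieces. This can fail, because $x$ may leave the tetrahedron on the way. We will see that every such failure yields a unimodular certificate.

**3.1 Cells and witnesses** For a finite set $F$ of feasible points, let $\mathcal H(F)$ consist of the following affine functions, scaled by positive factors to have integer coefficients.

- (H1) The functions $f_1,\dots,f_m$.
- (H2) The functions $f_k(y)f_j-f_j(y)f_k$ for all $j,k$. Here $y$ is $x$, or any of the points $c+2^l(x-c)$ with $c\in F$ and $l\in\mathbb N$ that lie in $P$.
- (H3) For all $a,c\in F$, the functions in one description of $x+\operatorname{cone}(x-a,x-c)$ by inequalities $f\ge0$.

For each $f\in\mathcal H(F)$ take the planes $f=0$ and $f=\pm(1+\frac1{10N})^l$, for $l=0,1,\dots$, until the value exceeds $\max_P|f|$. Consider a relatively open face of this arrangement that contains feasible points. Their convex hull $Z$ is a *cell*, and the Minkowski combination $B=5Z-4Z$ is its *box*. Each feasible point belongs to the cell of its face.

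LEMMA 3.1. *Let $B$ be the box of $Z$, let $b,b_0,b_1\in B$, and let $|\tau|\le N$. Every $f\in\mathcal H(F)$ has the same sign $(+,0$ or $-)$ at $b+\tau(b_1-b_0)$ as on $Z$. In particular, this point lies in $P$.*

*Proof.* If $f$ vanishes on $Z$, it vanishes on the affine hull of $Z$. Otherwise $f$ has constant sign on $Z$ and varies there by at most $\kappa/(10N)$, where $\kappa=\min_Z|f|$. Its value at the given point differs from a value on $Z$ by at most $(4+9N)\kappa/(10N)<\kappa$. ∎

Let $F_0=\emptyset$. The cells and boxes defined by $F_i$ have *level $i$*. We obtain $F_{i+1}$ by adding their vertices to $F_i$. These vertices are feasible by Lemma 3.1.

Since $x$ is not integral and $P$ is bounded, (H2) involves polynomially many points $y$. Hence the arrangement has size polynomial in $|F|$, $m$ and $\varphi$. It follows that $F_0,\dots,F_5$ can be computed in polynomial time.

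A *witness of level $i$* is a convex combination
$$x=\alpha a+\beta b+\gamma c,$$
where $a$ and $c$ are feasible, $b$ lies in a box of level $i$, and at least one of the following holds:
$$\text{(I)}\quad \alpha+\gamma\le8\beta,\qquad\qquad\text{(II)}\quad c\in F_i\ \text{ and }\ \alpha\le4\beta .$$

**SmallestCertificate$(P,x)$**

1. Compute $F_0,\dots,F_5$ and the boxes of levels $0,\dots,4$.
2. For each $i\le4$, each box $B$ of level $i$ and each $c\in F_5$, search for a witness of level $i$ that uses $B$ and $c$. If one is found, turn it into a unimodular certificate by Lemma 3.5 and stop.
3. List the certificates whose vertices lie in $F_4$. If there is none, report $x\notin P_I$. If one has dimension at most two, apply the planar routine to it. Otherwise return one of least volume.

In Step 2, express $\beta b$ as a nonnegative combination of the vertices of $B$. The case $\alpha=0$ is a linear program. For $\alpha>0$, divide all weights by $\alpha$. The conditions then become linear in $a$ and the rescaled weights. This is a mixed-integer program with three integer variables, so Step 2 takes polynomial time.

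**3.2 Moving a vertex**

LEMMA 3.2. *Let $p_0,\dots,p_k$ be the vertices of a certificate, and let $x=\sum\lambda_jp_j$ with all weights positive. Suppose that $p_0$ has the largest weight among the vertices outside $F_i$, and let $Z$ be its cell of level $i$. Then one of the following holds.*

*(a) There is a witness of level $i$. It can be taken of type (II) if $k\ge2$ and at most two vertices lie outside $F_i$.*

*(b) $x\in\operatorname{conv}(z,p_1,\dots,p_k)$ for every $z\in Z$.*

*Proof.* Suppose that (b) fails for some $z$, and let $B$ be the box of $Z$. We first find a convex combination
$$x=\beta b+\sum_{j\ge1}\lambda_j'p_j,\qquad b\in B,\quad\beta>0,\quad\frac{\lambda_j'}{\beta}\le4\frac{\lambda_j}{\lambda_0},\tag{1}$$
in which at most two of the $\lambda'_j$ are nonzero. For $k\le2$ take $b=p_0$.

For $k=3$ write $z-p_0=-\sum_j\lambda_j\rho_jp_j$ with $\sum_j\lambda_j\rho_j=0$, and put $\lambda_j(\theta)=\lambda_j(1+\rho_j\theta)$. These four numbers sum to one. Whenever $\lambda_0(\theta)>0$, we have
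$$x=\lambda_0(\theta)\,\bigl(p_0+s(z-p_0)\bigr)+\sum_{j\ge1}\lambda_j(\theta)p_j,\qquad s=\frac{\theta}{\lambda_0(\theta)} .$$

Let $\rho=\max_j|\rho_j|$. Then $\rho\lambda_0>1/2$. Indeed, otherwise $\theta=\lambda_0/(1-\rho_0\lambda_0)\le2\lambda_0$ gives $s=1$ and nonnegative weights, contrary to the choice of $z$. There are now two cases.

If $\rho\ge2|\rho_0|$, take $j\ge1$ with $|\rho_j|=\rho$ and put $\theta=-1/\rho_j$. Then $\lambda_j(\theta)=0$. All factors $1+\rho_l\theta$ lie in $[0,2]$, and $1+\rho_0\theta\ge1/2$. Also $|s|\le2/(\rho\lambda_0)<4$.

If $\rho<2|\rho_0|$, move $\theta$ from $0$ in the direction of the sign of $\rho_0$ until a weight vanishes. This happens because $\lambda_0(\theta)$ grows without bound. Then $1+\rho_l\theta\le2(1+\rho_0\theta)$ for all $l$, and $|s|<1/(\lambda_0|\rho_0|)<4$.

In both cases $b=p_0+s(z-p_0)$ lies in $B$, and (1) holds.

Let $a,c$ be vertices among $p_1,\dots,p_k$ that carry the weights $\lambda_j'$, chosen distinct if $k\ge2$. (For $k=1$ take $a=c$ and give $a$ weight zero.) Then $b\in x+\operatorname{cone}(x-a,x-c)$. If both $a$ and $c$ were in $F_i$, then (H3) and Lemma 3.1 would put $z$ in this cone too. This would give $x\in\operatorname{conv}(z,a,c)$, a contradiction.

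By (1), each of $a,c$ that lies outside $F_i$ has weight at most $4\beta$. We obtain a witness of type (II) if one of them lies in $F_i$, and of type (I) otherwise. The latter is impossible when $k\ge2$ and at most two vertices lie outside $F_i$. ∎

In case (b), every $z\in Z$ can be written as $z=x+\sum_{j\ge1}t_j(x-p_j)$, where the $t_j\ge0$ are affine functions of $z$. In the simplex $\operatorname{conv}(z,p_1,\dots,p_k)$, the weight of $p_j$ is $t_j/(1+\sum t_l)$. The Euclidean $k$-dimensional volume is proportional to $1+\sum t_l$. So this volume is minimized at a vertex of $Z$. Likewise, the total weight of any fixed subset of $p_1,\dots,p_k$ is maximized at a vertex of $Z$.

**3.3 Two covering lemmas** Let $v\in\mathbb Z^3$ be primitive, let $\pi$ be the projection along $v$, and let $\Lambda=\pi(\mathbb Z^3)$. We think of $v$ as pointing upward.

LEMMA 3.3. *Let $g_0,g_1,g_2\in\Lambda$ be affinely independent. Let $I_j\subseteq P$ be a lattice segment over $g_j$, of lattice length $L_j\ge0$. Suppose that $x\in\operatorname{conv}(I_0\cup I_1\cup I_2)$, and let $\nu_0,\nu_1,\nu_2$ be the weights of $\pi(x)$. A unimodular certificate can be found in polynomial time if*

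*(i) the triangle $g_0g_1g_2$ is unimodular, or*

*(ii) $g_2$ has lattice distance one from the line $g_0g_1$, and $\nu_1L_1\ge\nu_2$.*

*Proof.* (i) Start with the unimodular triangle formed by the lowest points of the $I_j$. Raise its vertices to the highest points, one after another and one step at a time. Each step sweeps out a unimodular tetrahedron, and binary search finds the one containing $x$. If there are no steps, the triangle itself is a certificate.

(ii) For each integer point $p\in I_2$, consider the pyramid with apex $p$ and base $\operatorname{conv}(I_0\cup I_1)$. It has lattice height one. It meets the line $x+\mathbb Rv$ in an interval of length $\nu_0L_0+\nu_1L_1$. Consecutive apexes shift this interval by $\nu_2$, so there are no gaps, and one of the pyramids contains $x$. Project $x$ from its apex to its base, apply the planar routine, and add the apex. ∎

The next lemma is the geometric core of the algorithm.

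LEMMA 3.4. *Let $a,c$ be feasible, and let $b$ be a rational point with $\pi(b)\in\Lambda$. Let $y=\alpha a+\beta b+\gamma c$ be a rational convex combination with $\beta\ge1/20$ and $\alpha\le\gamma$. Suppose that*
$$b\pm Nv\in P\qquad\text{and}\qquad c+\alpha(a-c)+\beta Nv\in P .$$
*If $x$ lies on the segment $[c,y]$, then a unimodular certificate can be found in polynomial time.*

*Proof.* The integer points next to $b$ on $b+\mathbb Rv$ are feasible. If $\alpha=0$, or if $\pi(a),\pi(b),\pi(c)$ are collinear, then $x$ lies in a lattice polytope of dimension at most two inside $P$, and the planar routine applies.

Otherwise give the point $c+s(b-c)+t(a-c)+hv$ the coordinates $(s,t,h)$, and call $h$ its *height*. Then $\pi(s,t,h)=(s,t)$ and $\Lambda\supseteq\mathbb Z^2$. We have $x=(\sigma\beta,\sigma\alpha,0)$ for some $0<\sigma\le1$. Put
$$D=\operatorname{conv}\{0,(1,0),(0,1)\},\qquad\psi(s,t)=s/\beta+t/\alpha .$$

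The polytope $P$ contains $0$, $(0,1,0)$, $(1,0,\pm N)$ and $(0,\alpha,\beta N)$, and hence also $(\beta,0,\beta N)$. It follows that over each $(s,t)\in D$ it contains all heights $h$ with
$$-Ns\ \le\ h\ \le\ \beta N\min\{\psi(s,t),\,1-t\}.\tag{2}$$
For $\psi\le1$ this is immediate. For $\psi\ge1$, write $(s,t)$ as a convex combination of $(\beta,0)$, $(1,0)$, $(0,\alpha)$ and $(0,1)$. The last of these has weight at most $t$, and over the other three $P$ reaches height $\beta N$.

*Avoiding the corner $(0,1)$.* If $D$ contains no point of $\Lambda$ with $1-\varepsilon<t<1$, put $z=(0,1)$. Otherwise find such a point by integer programming. A suitable multiple of the step from $(0,1)$ to this point leads to some $z\in D\cap\Lambda$ with $1-2\varepsilon<t(z)\le1-\varepsilon$.

Let $R=\operatorname{conv}\{0,(1,0),z\}$. In either case, every point of $R\cap\Lambda$ other than $(0,1)$ has $t\le1-\varepsilon$.

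Let $C$ be the cone generated by $R$. Let $\rho$ be the linear form with $\rho(1,0)=\rho(z)=1$, so that $R=C\cap\{\rho\le1\}$. We have $s(z)\le t(z)/49$, $\alpha\le1/2$ and $\alpha\le10\beta$. Therefore
$$C\supseteq\{(s,t)\mid0\le t/\alpha\le4s/\beta\},\qquad\rho\le\psi\ \text{ on }C.\tag{3}$$
Moreover $\pi(x)\in R$, since $\rho(\beta,\alpha)\le\beta+\alpha/t(z)\le\beta+2\alpha\le1$.

*Good points.* Call $g\in R\cap\Lambda$ *good* if $\psi(g)\ge\varepsilon$. For such $g$, let $I(g)$ be the convex hull of the feasible points over $g$. Put $I(0)=\{c\}$.

If $g\ne(0,1)$ is good, the upper bound in (2) is at least $\varepsilon\beta N\ge5$. So $I(g)$ has length at least $2$. Its top has height at least $0$, and its bottom has height at most $1-Ns(g)$. The two height bounds also hold for $g=(0,1)$, because $a$ is feasible.

We claim:

$(*)$ If $\pi(x)=\sum\nu_jg_j$ is a convex combination of points that are good or $0$, then $x\in\operatorname{conv}\bigcup_jI(g_j)$.

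Indeed, the same combination of the tops has height at least $0$. The combination of the bottoms has height at most
$$\sum_{g_j\ne0}\nu_j\bigl(1-Ns(g_j)\bigr)\ \le\ \frac{\psi(\pi(x))}{\varepsilon}-N\sigma\beta\ =\ \sigma\Bigl(\frac2\varepsilon-N\beta\Bigr)\ \le\ 0 .$$

*Choosing a basis.* We compute a basis $g,g'\in R$ of $\Lambda$ such that
$$\pi(x)=\nu g+\nu'g',\qquad\nu,\nu'\ge0,\qquad g+g'\notin R.$$
First apply the planar routine in $R$ to a positive multiple of $\pi(x)$ whose $\rho$-value is below that of every nonzero point of $R\cap\Lambda$. The resulting triangle has the vertex $0$, and so gives a basis with the first two properties. While $g+g'\in R$, replace $g$ or $g'$ by $g+g'$ so that $\pi(x)$ stays in the cone. This is Euclid's algorithm on $(\nu,\nu')$, and it takes polynomial time when repeated steps are combined.

Name the vectors so that $\psi(g)\le\psi(g')$. By (3), $\psi(g')>1/2$.

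Suppose that $\psi(g)<\varepsilon$. We can then arrange, keeping $g'$ good, that
$$\nu\psi(g)\ge\varepsilon\nu'.\tag{4}$$
If (4) fails, consider $p=g'+(\nu/\nu')g$, which is a positive multiple of $\pi(x)$. Its scaled coordinates $s/\beta$ and $t/\alpha$ are equal and exceed $1/4$. Choose an integer $k\ge1$ with $\varepsilon\le(\nu/\nu'+k)\psi(g)<2\varepsilon$. The scaled coordinates of $g'-kg$ differ from those of $p$ by less than $2\varepsilon$, so $g'-kg\in C$ by (3). Also $\rho(g'-kg)\le\rho(g')\le1$. Thus $g'-kg$ is good. Replacing $g'$ by it, and $\nu$ by $\nu+k\nu'$, gives (4).

*Finding the certificate.* Let $n\ge1$ be least with $\psi(ng)\ge\varepsilon$, and put $g_1=ng$. If $n>1$, then $\psi(g_1)<2\varepsilon$, so $g_1\in R$ by (3) and $g_1\ne(0,1)$. In all cases $g_1$ and $g'$ are good.

Suppose first that $\pi(x)\notin\operatorname{conv}(0,g_1,g')$. The ray from $0$ through $\pi(x)$ then meets $[g_1,g']$ before $\pi(x)$, and it meets $[(1,0),z]$ at or after $\pi(x)$. So $\pi(x)$ lies in the polygon $\operatorname{conv}\{g_1,g',(1,0),z\}$, all of whose lattice points are good. Apply the planar routine, $(*)$ and Lemma 3.3(i).

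Now suppose that $\pi(x)\in\operatorname{conv}(0,g_1,g')$. If $n=1$, apply $(*)$ and Lemma 3.3(i). If $n>1$, then by (4) the weight of $g_1$ is $\nu\psi(g)/\psi(g_1)\ge\nu'/2$. Since $I(g_1)$ has length at least $2$, we can apply $(*)$ and Lemma 3.3(ii). ∎

**3.4 From a witness to a certificate**

LEMMA 3.5. *Given a witness and its box $B$, a unimodular certificate can be found in polynomial time.*

*Proof.* We first move $b$ onto a lattice line. Consider all representations of $x$ as a convex combination of $a$, $c$ and the vertices of $B$, and let $\beta$ denote the total weight on the latter. Maximize $\beta$ for type (I), and $4\beta-\alpha$ for type (II). A basic optimal solution uses at most four points and is still a witness of the same type. If it uses at most three, apply the planar routine.

Otherwise it uses at least two vertices of $B$. Let $b_0,b_1$ be the two heaviest. If it uses further vertices of $B$, let them take the places of those of $a,c$ that are unused. We obtain $x=\alpha a+\beta b+\gamma c$ with $b\in[b_0,b_1]$, and $\beta$ has at worst been halved.

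Now either $\beta\ge1/20$ or (II) holds. Indeed, for type (I) we started from $\beta\ge1/9$. For type (II) with $c$ unused, we started from $\beta\ge1/5$. For type (II) with $c$ in use, either $a$ is unchanged or the new $a$ is no heavier than $b_0$.

If $\beta\ge1/20$, put $y=x$ and name $a,c$ so that $\alpha\le\gamma$. Otherwise put $y=c+2^l(x-c)$, where $1/20\le2^l\beta<1/10$. By (II), $y$ is a convex combination of $a,b,c$ with weight above $1/2$ on $c$.

From now on, $\alpha,\beta,\gamma$ denote the weights of $y$. In both cases $\beta\ge1/20$, $\alpha\le\gamma$, $x\in[c,y]$, and $y$ is one of the points in (H2).

Let $v$ be a primitive vector parallel to $b_1-b_0$. By Lemma 3.1, $b\pm Nv\in P$. Among the indices $j$ with $f_j(y)>0$, let $k$ maximize $f_j(b)/f_j(y)$. By (H2) and Lemma 3.1, $k$ is also a maximizer at $b\pm Nv$. Choose the sign of $v$ so that $f_k(b-Nv)\le f_k(b)$. For these indices,
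$$\frac{f_j(b-Nv)}{f_j(y)}\le\frac{f_k(b-Nv)}{f_k(y)}\le\frac{f_k(b)}{f_k(y)}\le\frac1\beta .$$
If instead $f_j(y)=0$, then $f_j(b)=0$, and so $f_j(b-Nv)=0$ by Lemma 3.1.

Thus $f_j(y)-\beta f_j(b-Nv)+\beta f_j(c)\ge0$ for all $j$. This says that $P$ contains
$$y-\beta(b-Nv)+\beta c=c+\alpha(a-c)+\beta Nv ,$$
and Lemma 3.4 applies. ∎

**3.5 Correctness** If Step 2 finds a witness, the procedure returns a certificate of volume one, which is optimal. So assume that it finds none.

*There is then no witness of level $i\le3$ at all.* One of type (II) would have been found. Suppose there is one of type (I), with box $B$. Maximizing $\beta$ as in Lemma 3.5, we get a certificate with positive weights whose vertices are among $a$, $c$ and the vertices of $B$. The latter lie in $F_{i+1}$ and have total weight at least $1/9$.

If $a$ or $c$ is unused or lies in $F_{i+1}$, then Step 2 would have found a witness, because (I) is symmetric in $a$ and $c$. Otherwise the certificate has at least three vertices, and exactly two of them lie outside $F_{i+1}$. Apply Lemma 3.2 at level $i+1$ to the heavier of these two.

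- In case (a), there is a witness of type (II) and level $i+1\le4$.
- In case (b), we can replace this vertex by a point of $F_{i+2}\subseteq F_5$ without lowering the weight on the vertices of $B$. This gives a witness of type (I) and level $i$ that uses a point of $F_5$.

Step 2 would have found a witness in either case, which proves the claim.

Now take any certificate. For $i=0,1,2,3$, pass to the face that contains $x$ in its relative interior. If this face has vertices outside $F_i$, apply Lemma 3.2 to the heaviest one. Only case (b) can occur. So we can replace that vertex by a point of $F_{i+1}$ without increasing the Euclidean volume.

After four rounds all vertices lie in $F_4$. Neither the dimension nor the three-dimensional volume has increased. Hence, if some certificate has dimension at most two, Step 3 finds such a certificate and makes it unimodular. If none has, Step 3 finds a tetrahedron of minimum volume. This proves Theorem 1.1. ∎

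## 4 Hardness in fixed dimension $d\ge4$

Both problems are clearly in NP. It suffices to prove hardness for $d=4$. To raise the dimension by one, replace $P$ by the pyramid with base $P\times\{0\}$ and apex $(0,\dots,0,1)$, and replace $x^*$ by $(x^*/2,1/2)$. The apex is the only new feasible point. The new certificates and full-dimensional lattice simplices are exactly the pyramids over the old ones, and they have the same volumes.

**4.1 Multiples in an interval** We use the following consequence of the theorem of Manders and Adleman, for which we claim no novelty.

LEMMA 4.1. *Given an integer $K\ge2$ and nonempty intervals of integers $U,V\subseteq[1,K]$ with $K\in V$, it is NP-hard to decide whether $uw=n$ for some $u\in U$, $n\in V$ and $w\in\mathbb Z$.*

*Proof.* Given positive integers $A,B,C$, it is NP-complete to decide whether $s^2\equiv A\pmod B$ for some integer $0<s<C$ [12]. We may assume $C\ge2$. Choose $0\le A'<B$ with $A'\equiv-A\pmod B$, and put
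$$R=C^3+C,\qquad M=R+C,\qquad K=M(B^2M^2+A').$$
Let $U=\{BM-s\mid0<s<C\}$ and $V=\{K-R,\dots,K\}$.

For $u=BM-s$, write $s^2+A'=By+j$ with $0\le j<B$. Then $0\le sy\le R$, and
$$K\equiv M(s^2+A')=BMy+jM\equiv sy+jM\pmod u .$$
Since $sy+jM<u$, this number is the remainder of $K$ modulo $u$. So $V$ contains a multiple of $u$ if and only if $sy+jM\le R$. This holds exactly when $j=0$. ∎

Below, $u$ ranges over $U$, $n$ over $V$, and $w$ over $\{1,\dots,K\}$.

**4.2 Proof of Theorem 1.2** Let $P\subseteq\mathbb R^4$ be the convex hull of
$$0,\qquad e=(1,0,-K,0),\qquad a_u=(-u,-1,0,0),$$
$$b_u=(u,1,0,1),\qquad c_{n,w}=(n,w,1,1).$$
It has at most ten vertices. Put
$$x^*=\tfrac12e+\eta\,(0,0,\tfrac12,1),\qquad\eta=\frac1{10K^2}.$$

The listed points are the only feasible points. Indeed, a feasible point has $x_4\in\{0,1\}$. On the face $x_4=0$ it has $x_2\in\{0,-1\}$, and on the face $x_4=1$ it has $x_3\in\{0,1\}$. So it lies in one of three segments or in the rectangle of the $c_{n,w}$. Call the $b_u$ and $c_{n,w}$ *top points*.

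Consider an affine combination of feasible points that equals $x^*$, with nonnegative weights on all points other than $0$ and $e$. The fourth coordinate shows that the top points have total weight $\eta$. The second coordinate then shows that the $a_u$ have total weight between $\eta$ and $K\eta$. Together these points contribute at most $2K^2\eta=1/5$ in absolute value to the first coordinate. Hence $e$ has weight in $[0.3,0.7]$, and $0$ has positive weight too.

In particular, every certificate has $0$, $e$, some $a_u$ and some top point among its vertices. Fix such a $u$ and put
$$\ell(x)=Kx_1+x_3-Kux_2 .$$
The map $x\mapsto(x_1,x_2,\ell(x),x_4)$ is unimodular, and
$$\ell(e)=0,\qquad\ell(a_{u'})=K(u-u'),\qquad\ell(x^*)=\eta/2,$$
$$\ell(b_{u'})=K(u'-u),\qquad\ell(c_{n,w})=1+K(n-uw).$$

The points $0,e,a_u$ and a single top point $q$ do not suffice, since this would force $\ell(q)=1/2$. So every certificate has five vertices. If it has a second vertex $a_{u'}$, its volume is $K|u-u'|\ge K$.

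Otherwise it has two top vertices $q,q'$, and $1/2$ lies between their $\ell$-values. Say
$$\ell(q)\le0<\ell(q').\tag{5}$$
Its volume is $\ell(q')-\ell(q)$.

Conversely, (5) implies that $x^*\in\operatorname{conv}(0,e,a_u,q,q')$. The coordinates $x_4$ and $\ell$ give positive weights for $q$ and $q'$. The coordinate $x_2$ gives a positive weight for $a_u$. The estimate above then gives positive weights for $0$ and $e$. Taking $q=b_u$ and $q'=c_{K,1}$ shows that $x^*\in P$.

All values of $\ell$ on top points are congruent to $0$ or $1$ modulo $K$. So the volume $\ell(q')-\ell(q)$ is at least $K$, unless $\ell(q)=0$ and $\ell(q')=1$. This happens exactly when $q=b_u$ and $q'=c_{n,w}$ with $n=uw$.

Thus the minimum volume of a certificate is $1$ for the yes-instances of Lemma 4.1, and at least $K$ for the no-instances. The point $x^*$ and the facet inequalities of $P$ have encoding length $O(\log K)$, so $K\ge2^{\delta\varphi}$ for a constant $\delta>0$. ∎

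**4.3 Proof of Theorem 1.3** Let $H=50K^9$, and define vectors in $\mathbb Z^3$ by
$$r_1=(0,0,1),\quad r_2=(K,0,1),\quad r_3=(0,K,1),\quad r_4=(K^2,0,1).$$
Consider the four sets of collinear points
$$S_1=\{0,r_1\},\qquad S_2=\{(0,1,H)+ur_2\},$$
$$S_3=\{-wr_3\},\qquad S_4=\{(1,0,0)+nr_4\}.$$
Let $P$ be the convex hull of $(S_1\cup S_2)\times\{0\}$ and $(S_3\cup S_4)\times\{1\}$. It has at most eight vertices.

The form $x_2$ is $0$ on $S_1$ and $1$ on $S_2$. The form $x_1+Kx_2-K^2x_3$ is $0$ on $S_3$ and $1$ on $S_4$. Hence $P$ has no further feasible points.

A four-dimensional lattice simplex in $P$ has at most two vertices from each $S_j$. Its volume is a positive integer multiple of the absolute determinant of three vectors, namely:

- $r_j$, for each $S_j$ that is used twice;
- a difference $p=(Ku,\,1,\,H+u-i)$ with $i\in\{0,1\}$, if $S_1$ and $S_2$ are both used;
- a difference $q=(1+K^2n,\,Kw,\,n+w)$, if $S_3$ and $S_4$ are both used.

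If $q$ is absent, all first coordinates are divisible by $K$. If $p$ is absent, all second coordinates are divisible by $K$. In both cases the volume is at least $K$.

It remains to examine $\det(r_j,p,q)$. For $j=2,3,4$, the coefficient of $H$ is, up to sign, $K^2w$, $K(1+K^2n)$ and $K^3w$, respectively. The remaining terms sum to at most $48K^9$ in absolute value, so again the volume is at least $K$. Finally,
$$\det(r_1,p,q)=K^2(uw-n)-1 .$$
This is $\pm1$ exactly when $uw=n$, and it is the signed volume of a simplex in $P$. So $P$ contains a unimodular four-dimensional simplex exactly for the yes-instances of Lemma 4.1.

Now let $d\le3$. We may assume that $P_I$ is full-dimensional, since the answer is no otherwise. For $d\le2$ the answer is then yes.

For $d=3$ we use [2, Theorem 1.7]: a lattice 3-polytope whose integer points affinely generate $\mathbb Z^3$ contains a unimodular tetrahedron, with two exceptions, each having five integer points. Polytopes with at most five feasible points can be recognized by integer programming and checked directly.

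For the others, start with the affine lattice generated by the vertices of $P_I$. A feasible point lies outside it exactly when one of three rational affine forms is not integral there. Integer programming finds such a point if there is one, and adding it at least halves the index. After polynomially many steps we have the affine lattice generated by all feasible points. The answer is yes if and only if this lattice is $\mathbb Z^3$. ∎
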